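# Local Likelihood Asymptotics From One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Tibshirani (1984) stated that a local likelihood estimate in an exponential family, computed from $k$ points in a window of width $o(k^{-1/2})$, is normal up to an error $O_p(k^{-1/2})$ and has bias $O(k^{-1})$. We give a short proof. For every sample, the distance from the estimate to a weighted least squares fit is at most a constant times the squared error of that fit. The bias bound follows by taking expectations, and normality follows from the central limit theorem.

The printed statement needs three amendments, and we show why. The slope and the spread of the design are measured in units of the window. The fitted values are confined to a compact interval, which alters the estimate with probability $O(k^{-1})$. Finally, the $O(k^{-1})$ bias requires the true curve to depart at most quadratically from its tangent. For normality, differentiability at the target point is enough.

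## 1. Introduction.

Suppose we want the value of a smooth curve $s(\cdot)$ at $x_0$, and we fit a line to the $k$ observations in a window around that point. With Gaussian responses the fit is least squares, and its mean and distribution can be written down at once. With 0-1 responses it is a small logistic regression. It has no closed form, and sometimes it does not exist. Does it still behave like least squares?

The main theorem of Tibshirani (1984), displayed there as (5.9)–(5.13), says that it does; see also Tibshirani and Hastie (1987). The usual proofs first locate the estimate near the truth and then expand the likelihood. We instead put the least squares solution into the score equation. The responses cancel, leaving a Taylor remainder, and concavity turns this into a bound on the distance between the two fits.

Section 2 reviews earlier proofs and states the theorem, with the three amendments listed in the abstract. Section 3 proves it. Section 4 obtains error bounds for distribution functions from the same inequality, and Section 5 explains the amendments.

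## 2. Local Likelihood Estimates in the Exponential Family.

### 2.1. The Set-up

The window contains fixed points $x_1,\dots,x_k$, which may change with $k$. The responses are independent, and $Y_i$ has density

$$\exp\{[y\theta_i-b(\theta_i)-c(y,\sigma)]/\sigma^2\},\qquad \theta_i=s(x_i),$$

in a fixed nondegenerate family. Inside the natural parameter space, $b$ is smooth and $b''>0$. Put $\mu_i=b'(\theta_i)$ and $v_i=b''(\theta_i)$, so that $Y_i$ has mean $\mu_i$ and variance $\sigma^2v_i$.

Let $h=\max_i|x_i-x_0|$ and $z_i=(1,\,(x_i-x_0)/h)^t$. In these coordinates the tangent to $s$ at $x_0$, and its error over the window, are

$$\beta=(s(x_0),\,hs'(x_0))^t,\qquad \delta=\max_i|\theta_i-z_i^t\beta|.$$

Omitting the factor $\sigma^{-2}$, the local log likelihood, the score and the average information are

$$\ell(\gamma)=\sum_i\{Y_iz_i^t\gamma-b(z_i^t\gamma)\},\qquad U(\gamma)=\sum_i z_i\{Y_i-b'(z_i^t\gamma)\},\qquad H=\frac1k\sum_i v_iz_iz_i^t .$$

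Fix any compact interval $J$ that lies in the interior of the natural parameter space and has $s(x_0)$ in its own interior. Let $\hat\beta$ maximize $\ell$ over

$$B=\{\gamma:\ z_i^t\gamma\in J\text{ for all }i\},$$

and let $\hat s(x_0)=\hat\beta_1$. Under (C1) below, $B$ is compact and convex and $\ell$ is strictly concave on it, so $\hat\beta$ exists and is unique.

### 2.2. A Review of Earlier Proofs

Tibshirani reduces the local problem to the theory of McCullagh (1983). That argument expands the score with a Hessian at an unknown intermediate point, produces a consistent root, and inverts. The bias is then obtained by taking the expectation of an $O_p$ remainder, a step that needs further justification.

Convexity gives shorter arguments, and Fan, Heckman and Wand (1995) used it for local polynomial fits. The simplest general treatment we know is that of Hjort and Pollard (1993). They combine a quadratic expansion with two lemmas, one passing from pointwise to uniform convergence and one comparing minimizers. The resulting remainder is $o_p(1)$, which gives the limit law but neither the rate nor the bias.

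Finite sample theories do give rates (Spokoiny (2012), Ostrovskii and Bach (2021)). They first confine the estimate to a small ball on an event of high probability. Closest to our work is Theorem 2.2 of Kuchibhotla (2018). It bounds the distance from a root to the first Newton iterate by the square of the Newton step. It is proved by a fixed point argument and requires the step to be small.

Our inequality (3.3) is of that type, but it holds for all samples, so it can be integrated. Its proof uses no consistency step, fixed point theorem, uniform convergence or tail bound. The tool is the textbook stability inequality for strongly concave functions, used for M-estimators by Louart (2026), among others. What we contribute is the short route from that tool to the whole theorem.

### 2.3. Assumptions and Results

As $k\to\infty$, we assume:

**(C1)** The empirical variance of the numbers $(x_i-x_0)/h$ is bounded away from zero.

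**(C2)** The function $s$ is differentiable at $x_0$, and $s(x_0)$ is interior to the natural parameter space.

**(C3)** $h=O(k^{-1/2})$.

Condition (C1) is Tibshirani's information condition in window units. It holds for equally spaced points, including windows at the ends of the data. Conditions (C2) and (C3) give $\delta=o(h)=o(k^{-1/2})$. For the sharp bias rate we also need:

**(C4)** $s(x)-s(x_0)-s'(x_0)(x-x_0)=O((x-x_0)^2)$ as $x\to x_0$.

This holds if $s'$ is Lipschitz, and with (C3) it gives $\delta=O(k^{-1})$.

We write $X\sim\mathcal N(0,\Sigma)+O_p(k^{-1/2})$ when, on a possibly enlarged probability space, $X$ differs by $O_p(k^{-1/2})$ from a vector that is exactly $\mathcal N(0,\Sigma)$.

**Theorem.** *Under (C1)–(C3), $\hat\beta$ is the unique unrestricted maximizer of $\ell$ with probability $1-O(k^{-1})$, and*

$$k^{-1/2}U(\beta)\sim\mathcal N_2(0,\sigma^2H)+O_p(k^{-1/2}),\tag{2.1}$$

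$$E(\hat\beta-\beta)=O(k^{-1}+\delta),\tag{2.2}$$

$$k^{1/2}(\hat\beta-\beta)\sim\mathcal N_2(0,\sigma^2H^{-1})+O_p(k^{-1/2}),\tag{2.3}$$

$$E(\hat s(x_0)-s(x_0))=O(k^{-1}+\delta),\tag{2.4}$$

$$k^{1/2}(\hat s(x_0)-s(x_0))\sim\mathcal N(0,\sigma^2(H^{-1})_{11})+O_p(k^{-1/2}).\tag{2.5}$$

*If (C4) also holds, the biases in (2.2) and (2.4) are $O(k^{-1})$.*

These correspond, in order, to Tibshirani's (5.9)–(5.13). The covariance $\sigma^2(kH)^{-1}$ is the inverse Fisher information of the window, and $(H^{-1})_{11}/k$ is his $A$.

## 3. Proof of the Theorem.

Throughout, $k$ is large, and $C$ denotes constants that depend on neither $k$ nor the sample. We have $|z_i|\le\sqrt2$. By the assumptions, there are fixed positive numbers $\rho,\kappa,\lambda,L$ such that $\delta\le\rho$ and

$$[\theta_i-\rho,\theta_i+\rho]\subset J,\qquad \sum_i(z_i^t\gamma)^2\ge\kappa k|\gamma|^2,\qquad \lambda\le b''\le L\ \text{ and }\ |b'''|\le L\ \text{ on }J.\tag{3.1}$$

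In particular, $H$ and $H^{-1}$ are bounded.

### 3.1. The Inequality

Let $\tilde\beta$ be the least squares fit, with weights $v_i$, to the working responses $\theta_i+(Y_i-\mu_i)/v_i$. Denote its errors by $e_i=z_i^t\tilde\beta-\theta_i$, and put $D=\max_i|e_i|$. The normal equations are

$$\sum_i z_i(Y_i-\mu_i-v_ie_i)=0.\tag{3.2}$$

We claim that, for every sample,

$$\boxed{\,|\hat\beta-\tilde\beta|\le CD^2.\,}\tag{3.3}$$

Write $d=\hat\beta-\tilde\beta$, and suppose first that $D\le\rho$. Then $\tilde\beta\in B$. Subtracting (3.2) from the score gives

$$U(\tilde\beta)=\sum_i z_i\{b'(\theta_i)+b''(\theta_i)e_i-b'(\theta_i+e_i)\},$$

so $|U(\tilde\beta)|\le kLD^2$ by Taylor's inequality. Since $\hat\beta$ maximizes $\ell$ on the segment from $\tilde\beta$ to $\hat\beta$, we have $d^tU(\hat\beta)\ge0$. Using $b''\ge\lambda$,

$$\lambda\kappa k|d|^2\le\lambda\sum_i(z_i^td)^2\le d^t\{U(\tilde\beta)-U(\hat\beta)\}\le d^tU(\tilde\beta)\le kLD^2|d|,$$

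which gives (3.3).

If $D>\rho$, then $z_i^t\hat\beta$ and $\theta_i$ still both lie in $J$. Hence $\kappa^{1/2}|d|\le\max_i|z_i^td|\le\operatorname{length}(J)+D\le CD^2$. This proves the claim.

### 3.2. Bias and Existence

Define

$$W=\sigma^{-1}(kH)^{-1/2}\sum_i z_i(Y_i-\mu_i),\qquad a=(kH)^{-1}\sum_i v_iz_i(\theta_i-z_i^t\beta).$$

Then $W$ has mean zero and identity covariance, while $a$ is nonrandom with $|a|\le C\delta$. Solving (3.2) gives $\tilde\beta-\beta=a+\sigma(kH)^{-1/2}W$. Therefore $D\le C(\delta+k^{-1/2}|W|)$, and so $D^2\le C(1+|W|^2)/k$. Now (3.3) reads

$$\hat\beta-\beta=a+\sigma(kH)^{-1/2}W+R,\qquad |R|\le C(1+|W|^2)/k.\tag{3.4}$$

Taking expectations proves (2.2), and its first coordinate is (2.4).

If no $z_i^t\hat\beta$ is an endpoint of $J$, then $\hat\beta$ is a strict local maximum of the concave function $\ell$, and hence its unique global maximum. Otherwise, for some $i$,

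$$\rho\le|z_i^t\hat\beta-\theta_i|\le D+CD^2,$$

so $D$ exceeds a fixed positive constant. Since $ED^2\le C/k$, this has probability $O(k^{-1})$.

### 3.3. Normality

From the definition of $U$ and from (3.4),

$$k^{-1/2}U(\beta)=\sigma H^{1/2}W+m,\qquad k^{1/2}(\hat\beta-\beta)=\sigma H^{-1/2}W+k^{1/2}a+k^{1/2}R,\tag{3.5}$$

where $m=k^{-1/2}\sum_i z_i\{b'(\theta_i)-b'(z_i^t\beta)\}$. The shifts $m$ and $k^{1/2}a$ are nonrandom and of size $O(k^{1/2}\delta)=o(1)$. Also $E|k^{1/2}R|=O(k^{-1/2})$.

The fourth central moment of $Y_i$ is $\sigma^6b''''(\theta_i)+3\sigma^4v_i^2$, which is bounded. Thus $W$ is a sum of independent centered vectors $\zeta_i$ with $E|\zeta_i|^3\le Ck^{-3/2}$. Liapounov's theorem already gives asymptotic normality in (3.5).

For the rate we use its quantitative form (Raič (2018), inequality (3.5)). If a sum $W=\sum\zeta_i$ of independent centered vectors in $\mathbb R^p$ has identity covariance, and $Z$ is standard normal, then

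$$\sup_{f\ 1\text{-Lipschitz}}|Ef(W)-Ef(Z)|\le(11.1+0.83\log p)\sum_iE|\zeta_i|^3.\tag{3.6}$$

The Appendix proves the case we need. By Kantorovich–Rubinstein duality, we may construct $Z$ with $E|W-Z|=O(k^{-1/2})$. Substitute $Z$ for $W$ in (3.5). A shift of size $o(1)$ changes each of these normal laws by $o(1)$ in total variation, so the shifted normal vector can be taken equal to a centered one with probability tending to one. This proves (2.1) and (2.3), and the first coordinate of (2.3) is (2.5). ∎

### 3.4. Some Remarks

- The treatment of exceptional samples does not matter. Consider any uniformly bounded estimate that equals the unrestricted maximizer whenever the latter exists and has its fitted values inside $J$. It differs from $\hat\beta$ by $O(1)$ on an event of probability $O(k^{-1})$, so it satisfies (2.2)–(2.5) as well.

- The design entered only through bounded $z_i$, (3.1) and $\delta=o(k^{-1/2})$. The proof therefore works in any fixed dimension. With $\delta=0$ it gives the results for canonical generalized linear models that Tibshirani quotes as (5.3)–(5.5), under the same bounds and with the same definition of the estimate.

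- The full distribution of $Y_i$ was not needed. With $b$ as above, it suffices that $Y_i$ have mean $b'(\theta_i)$, variance $\sigma^2b''(\theta_i)$ and a uniformly bounded third absolute central moment. This is the quasi-likelihood version of the theorem.

## 4. Error Bounds for Distribution Functions.

The error terms in the theorem can also be read as claims about distribution functions. Put $\eta=k^{-1/2}+k^{1/2}\delta$. Under (C1)–(C3), *the distribution functions of the left sides of (2.1), (2.3) and (2.5) are uniformly within $O(\eta)$ of the stated normal ones.* With (C4) this is $O(k^{-1/2})$.

The proof brackets the estimate, an idea used for maximum likelihood by Pinelis (2017). We need the Berry–Esseen theorem for convex sets (Raič (2019)): in the setting of (3.6), every convex Borel set $K$ satisfies

$$|P(W\in K)-P(Z\in K)|\le(42p^{1/4}+16)\sum_iE|\zeta_i|^3.\tag{4.1}$$

By (3.4) and (3.5), each coordinate of each left side, divided by its nominal standard deviation, is within $C\eta(1+|W|^2)$ of $u^tW$ for some unit vector $u$. The event that it is at most $y$ therefore lies between

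$$\{u^tW+C\eta(1+|W|^2)\le y\}\quad\text{and}\quad\{u^tW-C\eta(1+|W|^2)\le y\}.$$

The first event puts $W$ in a disc and the second puts it outside a disc; either disc may be empty. Intersections of discs are convex. So (4.1), with inclusion–exclusion when there are two coordinates, lets us replace $W$ by $Z$ in the brackets at a cost of $O(k^{-1/2})$.

For $Z$, a bracket differs from $\{u^tZ\le y\}$ only when $|u^tZ-y|\le C\eta(1+|Z|^2)$. On the ring $j-1\le|Z|<j$, this region has area at most $4C\eta j(1+j^2)$, and the density is at most $e^{-(j-1)^2/2}$. Summing over $j\ge1$ gives $O(\eta)$, uniformly in $y$. ∎

## 5. Why the Printed Statement Must Be Amended.

- **Window units.** Tibshirani uses rows $(1,x_i)$, and his (A1) requires the average information to have a positive definite limit. But its quadratic form at $(-x_0,1)$ is $O(h^2)$, which tends to zero. For the local information, the printed hypotheses are thus incompatible.

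  Dropping (A1), or applying it to the whole sample, does not save the claims about the unscaled slope. With Gaussian responses, that slope has variance at least $\sigma^2/(kh^2)$, which tends to infinity when $h=o(k^{-1/2})$. If $s(x)=x^2$, $x_0=0$, and the points are equally spaced on $[0,h]$ with $h=k^{-2/3}$, its bias is $k^{-2/3}$.

  The rescaling leaves the fitted line unchanged. Also, (2.1) carries over to the original coordinates by a bounded linear map.

- **Smoothness.** A bounded first derivative does not give bias $O(k^{-1})$. Take Gaussian responses, $s(x)=|x|^{3/2}$ near $x_0=0$, and equally spaced points on $[-h,h]$ with $h=k^{-3/5}$. The unrestricted estimate of $s(0)$ is $\bar Y$, whose bias is asymptotic to $\frac25k^{-9/10}$. This has the same order as $\delta$, so the term $\delta$ in (2.4) cannot be removed.

- **Existence.** In the logistic model, all responses equal 1 with positive probability, and then $\ell$ has no maximizer. Some convention is required before the bias is defined. By Section 3.4, the choice among bounded conventions does not affect the theorem.

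## 6. Closing Remarks.

Inequality (3.3) contains all that the proof needs to know about the likelihood. The rest is the theory of a weighted least squares line.

Our results concern one target point and a nonrandom window. By efficiency we mean only that the approximating covariance is the inverse information. We have not treated data-chosen spans or Tibshirani's conjecture for the proportional hazards model.

## Appendix. The Central Limit Bound.

For completeness, we show that the left side $\omega$ of (3.6) is $O(\epsilon)$, where $\epsilon=k^{-1/2}$, when $p$ is fixed and $E|\zeta_i|^3\le C\epsilon^3$. The argument is a form of Stein's method, following Götze (1991) and Raič (2018, 2019). Only the rate in Section 3.3 depends on it.

Note that $\omega\le2\sqrt p$. By smoothing, we may take $f$ to be 1-Lipschitz with bounded derivatives of all orders. With $Z$ independent of $W$, put

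$$g(w)=Ef(w\cos\alpha+Z\sin\alpha),\qquad \phi(\alpha)=Eg(W).$$

Then $\phi(0)=Ef(W)$, $\phi(\pi/2)=Ef(Z)$ and $|\phi(\tau)-\phi(0)|\le\sqrt p\,\tau$. Gaussian integration by parts gives

$$\phi'(\alpha)=\tan\alpha\;E\{\operatorname{tr}\nabla^2g(W)-W^t\nabla g(W)\}.$$

Let $W_i=W-\zeta_i$, and let $\zeta_i'$ be an independent copy of $\zeta_i$. The last expectation equals

$$\sum_iE\Big\{\nabla^2g(W_i+\zeta_i)[\zeta_i',\zeta_i']-\int_0^1\nabla^2g(W_i+t\zeta_i)[\zeta_i,\zeta_i]\,dt\Big\}.$$

Replacing both Hessians by $\nabla^2g(W_i)$ would make each expectation zero. Since $W_i$ is independent of $(\zeta_i,\zeta_i')$, the sum is bounded in absolute value by

$$C\epsilon\,\max_i\sup_w\|E\nabla^3g(W_i+w)\|.$$

We have $Eg(Z+w)=Ef(w\cos\alpha+Z)$. Putting one derivative on $f$ and the rest on the normal density gives

$$\|E\nabla^3g(Z+w)\|\le C\cos^3\alpha,\qquad \|\nabla^4g\|\le C\cos^4\alpha/\sin^3\alpha.$$

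On 1-Lipschitz functions, the laws of $W_i$ and $Z$ differ by at most $\omega+E|\zeta_i|\le\omega+C\epsilon$. Hence

$$|\phi'(\alpha)|\le C\epsilon\{1+(\omega+\epsilon)/\sin^2\alpha\}.$$

Integrating from $\tau$ to $\pi/2$ and taking the supremum over $f$,

$$\omega\le\sqrt p\,\tau+C_1\epsilon\{1+(\omega+\epsilon)/\tau\}.$$

For large $k$ we may choose $\tau=2C_1\epsilon$. Then $\omega\le\omega/2+C\epsilon$, as required. ∎

## REFERENCES

Fan, J., Heckman, N.E. and Wand, M.P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. J. Amer. Statist. Assoc. 90, 141–150.

Götze, F. (1991). On the rate of convergence in the multivariate CLT. Ann. Probab. 19, 724–739.

Hjort, N.L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report; arXiv:1107.3806.

Kuchibhotla, A.K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

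Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

McCullagh, P. (1983). Quasi-likelihood functions. Ann. Statist. 11, 59–67.

Ostrovskii, D. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. Electron. J. Statist. 15; arXiv:1810.06838.

Pinelis, I. (2017). Optimal-order uniform and nonuniform bounds on the rate of convergence to normality for maximum likelihood estimators. Electron. J. Statist. 11; arXiv:1601.02177.

Raič, M. (2018). A multivariate central limit theorem for Lipschitz and smooth test functions. arXiv:1812.08268.

Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. Bernoulli 25; arXiv:1802.06475.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. Ann. Statist. 40; arXiv:1111.3029.

Tibshirani, R.J. (1984). Local Likelihood Estimation. Ph.D. dissertation, Stanford University. SLAC Report 275.

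Tibshirani, R. and Hastie, T. (1987). Local likelihood estimation. J. Amer. Statist. Assoc. 82, 559–567.
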